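# A lower bound for the CLT of covariance operators in nuclear norm - The exact ρ-mixing rate at which dependence can help

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stationary Hilbert valued sequence with a finite fourth moment. Under Ibragimov's condition $\sum_k\rho(2^k)<\infty$, its empirical covariance operator satisfies the CLT in nuclear norm if and only if a series of $L^4$ widths of the marginal law converges. The CLT then holds exactly when it holds for independent data with that law, and it forces $\sum_p\sqrt p\,\lambda_p<\infty$ for the covariance eigenvalues. For every nonincreasing rate that violates Ibragimov's condition, we construct a bounded sequence, ρ-mixing at least that fast, which satisfies the CLT although $\sum_p\sqrt p\,\lambda_p=\infty$.

*Key words:* Nuclear operators; Central limit theorem; Covariance operators; Maximal correlation; Lower bounds

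## 1 About necessary conditions in the CLT for covariance operators

This article determines how far the known conditions for the central limit theorem of covariance operators in nuclear norm can be relaxed. Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary sequence in a real, separable, infinite dimensional Hilbert space $H$ with norm $|\cdot|$. Write $X=X_0$, assume $\mathbb E|X|^2<\infty$, and put $(u\otimes v)(x)=\langle u,x\rangle v$. We study

$$\Gamma=\mathbb E(X\otimes X),\qquad \Gamma_n=\frac1n\sum_{t=1}^nX_t\otimes X_t,\qquad S_n=\sqrt n\,(\Gamma_n-\Gamma).$$

The operator $\Gamma$ is the covariance of $X$ when $X$ is centered, but centering is never needed below. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\dots$, with eigenvectors $e_p$. We say that *the CLT holds* if $S_n$ converges in law, in the space of nuclear operators, to a centered Gaussian operator.

For independent data, Mas (2006) proved the CLT when

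$$\sum_p\sqrt{\lambda_p}<\infty\quad\text{and}\quad \mathbb E\langle X,e_p\rangle^4\le K\lambda_p^2\ \text{ for all }p. \tag{1}$$

He deduced this from a sufficient condition for general nuclear operators, which he extended to $m$-dependent sequences, and he left necessity aside. Dette, Dierickx and Kutta (2022) obtained an invariance principle in nuclear norm for $\phi$-mixing data. Cuny (2017) proved one in every space of cotype 2 under a projective condition, assuming that the marginal is pregaussian. Both results give sufficient conditions.

In the independent case there is an abstract criterion. The CLT amounts to pregaussianity, because the space has cotype 2 (Tomczak-Jaegermann (1974)). By Lust-Piquard and Pisier (1991), pregaussianity amounts to a decomposition into a row part and a column part. This criterion does not tell which spectra are possible, and it gives no necessary condition for dependent data. For general operators, even 1-dependence can produce a CLT that fails for independent copies (Remark 6).

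Can a good choice of the law, or of the dependence, give the CLT for slowly decaying eigenvalues? Our answer has three parts.

- **If $\mathbb E|X|^4<\infty$ and $\sum_k\rho(2^k)<\infty$, the CLT holds if and only if it holds for independent copies of $X$.** The exact condition is expressed through the approximation of $X$ by finite dimensional subspaces (Theorem 5).
- Under the same assumptions, no law satisfies the CLT unless $\sum_p\sqrt p\,\lambda_p<\infty$, and Gaussian laws need nothing more (Proposition 9). For independent data there is a corresponding lower bound at every sample size (Proposition 11).
- Both conclusions fail under every nonincreasing bound $\rho(n)\le r(n)$ with $\sum_kr(2^k)=\infty$ (Theorem 7).

Ibragimov's rate is known to be essentially the slowest that guarantees the scalar CLT (Bradley (1987)). In those examples dependence destroys the CLT. In ours it creates a CLT that no independent sample with the same spectrum can satisfy. To our knowledge, the lower bounds for arbitrary laws and this construction are new.

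## 2 Trace class operators, widths and mixing

The space of nuclear operators is $\mathcal C_1$, with norm $\|\cdot\|_1$, and $\|\cdot\|_2$ is the Hilbert-Schmidt norm. An operator of rank $d$ satisfies $\|T\|_1\le\sqrt d\,\|T\|_2$. All projections are orthogonal. Set

$$w_p(X)=\inf_{\operatorname{rank}P\le p}\sqrt{\mathbb E|X-PX|^4},\qquad W(X)=\sum_{p\ge1}\frac{w_{p-1}(X)}{\sqrt p}.$$

Thus $\sqrt{w_p}$ is the average Kolmogorov width of $X$ in $L^4$. Since $w_p$ is nonincreasing,

$$W(X)\le\sum_{k\ge0}2^{k/2}w_{2^k-1}(X)\le 2W(X). \tag{2}$$

Jensen's inequality and Ky Fan's principle give

$$w_p(X)\ge\inf_{\operatorname{rank}P\le p}\operatorname{tr}\big((I-P)\Gamma\big)=\sum_{i>p}\lambda_i. \tag{3}$$

The maximal correlation of two σ-fields is the supremum of the correlations between square integrable variables measurable with respect to each. We denote by $\rho(n)$ the maximal correlation of $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge n)$. The letter $C$ stands for numerical constants, and $C_\rho$ for constants depending only on the sequence $\rho(\cdot)$. Four published results will be used.

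**(A)** (Ibragimov (1975).) Let $(Y_t)$ be a real, centered, square integrable, strictly stationary sequence with $\sum_k\rho(2^k)<\infty$. Then the variance of $n^{-1/2}\sum_{t=1}^nY_t$ has a finite limit $\sigma^2\ge0$, and its law tends to $N(0,\sigma^2)$.

**(B)** (Lust-Piquard and Pisier (1991).) Let $B_k$ be finitely many square matrices, and let $\xi_k$ be independent symmetric signs or independent standard Gaussian variables. One can write $B_k=U_k+V_k$ with

$$\operatorname{tr}\Big(\sum_kU_k^*U_k\Big)^{1/2}+\operatorname{tr}\Big(\sum_kV_kV_k^*\Big)^{1/2}\le C\,\mathbb E\Big\|\sum_k\xi_kB_k\Big\|_1.$$

If the $B_k$ are real, taking real parts gives a real decomposition.

**(C)** (Fernique; see Ledoux and Talagrand (1991), Chapter 3.) If $G$ is a centered Gaussian vector in a separable Banach space and $\mathbb P(\|G\|\le M)\ge3/4$, then $\mathbb E\|G\|\le CM$.

**(D)** (Csáki and Fischer (1963); see also Bradley (2005).) If the pairs $(A_s,B_s)$ are independent, the maximal correlation of the families $(A_s)$ and $(B_s)$ is the supremum of the maximal correlations of the individual pairs.

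## 3 Main results

### 3.1 The case of a summable rate

Our assumption is the following. Its second half holds for all $m$-dependent sequences.

$$\mathcal H_\rho:\qquad \mathbb E|X|^4<\infty\quad\text{and}\quad\sum_{k\ge0}\rho(2^k)<\infty.$$

For a Hilbert valued function $f$ with $\mathbb E|f(X)|^2<\infty$, let

$$s_n(f)=n^{-1/2}\Big\|\sum_{t=1}^n\big(f(X_t)-\mathbb Ef(X)\big)\Big\|_{L^2}.$$

The first lemma is Ibragimov's doubling argument. We need its uniformity in $f$.

**Lemma 1** *Under $\mathcal H_\rho$, we have $s_n(f)\le C_\rho s_1(f)$ for all $n$. Moreover there is an integer $L$, depending only on $\rho(\cdot)$, such that $s_L(f)\le s_n(f)+s_1(f)/2$ for every power of two $n\ge L$.*

**Proof.** Let $n=2^k$ and $g=2^{\lfloor k/3\rfloor}$. Cut a sum of length $2n$ into halves and shift the second half forward by $g$. This changes the sum by at most $2gs_1$ in $L^2$. Apply the definition of $\rho$ to each coordinate, and then the Cauchy-Schwarz inequality: the $L^2$ inner product of the two separated halves is at most $\rho(g)ns_n^2$ in absolute value. Hence

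$$|s_{2n}-s_n|\le\rho(g)s_n+2g(2n)^{-1/2}s_1.$$

Both coefficients are summable in $k$. It follows first that $s_{2^k}\le C_\rho s_1$, and then that $\sum_{k\ge k_0}|s_{2^{k+1}}-s_{2^k}|\le s_1/2$ for some $k_0$ depending only on $\rho(\cdot)$. Take $L=2^{k_0}$. For general $n$, binary expansion gives $\sqrt n\,s_n\le\sum_{2^k\le n}2^{k/2}s_{2^k}$. ■

The next lemma limits the cancellations that dependence can produce. It uses the special form of the summands.

**Lemma 2** *Under $\mathcal H_\rho$, for every bounded symmetric operator $A$ and every power of two $n\ge L$,*

$$\mathbb E|AX|^4\le8\,\mathbb E\|AS_nA\|_2^2+8L\|A\Gamma A\|_2^2.$$

**Proof.** Take $f(x)=Ax\otimes Ax$, with values in the Hilbert-Schmidt operators. The inner product of $f(x)$ and $f(y)$ is $\langle Ax,Ay\rangle^2\ge0$. Dropping the off-diagonal terms, we get

$$s_L(f)^2=\frac1L\sum_{s,t=1}^L\mathbb E\langle AX_s,AX_t\rangle^2-L\|A\Gamma A\|_2^2\ \ge\ \mathbb E|AX|^4-L\|A\Gamma A\|_2^2.$$

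Since $s_1(f)^2\le\mathbb E|AX|^4$, Lemma 1 yields $\frac12\sqrt{\mathbb E|AX|^4}\le s_n(f)+\sqrt L\,\|A\Gamma A\|_2$. Square this and note that $s_n(f)^2=\mathbb E\|AS_nA\|_2^2$. ■

We now turn these Hilbert-Schmidt inequalities into a lower bound in nuclear norm. The use of a density $D$ and of the weights $d_i+d_j$ is familiar in connection with (B); see Pisier (2009).

**Proposition 3** *Let $X$ take values in a finite dimensional space $E$, with $\mathbb E|X|^4<\infty$. Let $G=\sum_k\xi_kB_k$ be a random operator on $E$ as in (B). Suppose that, for all symmetric $A$,*

$$\mathbb E|AX|^4\le\kappa\big(\mathbb E\|AGA\|_2^2+\|A\Gamma A\|_2^2\big). \tag{4}$$

*Then $W(X)\le C\sqrt\kappa\,(\mathbb E\|G\|_1+\operatorname{tr}\Gamma)$.*

**Proof.** Take the decomposition in (B), fix $\epsilon>0$, and set

$$D_1=\Big(\sum_kU_k^*U_k\Big)^{1/2},\qquad D_2=\Big(\sum_kV_kV_k^*\Big)^{1/2},\qquad D=D_1+D_2+\Gamma+\epsilon I_E.$$

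We work in an eigenbasis of $D$, with eigenvalues $d_1\ge d_2\ge\dots$. For any matrix $B$,

$$\int_0^\infty\|e^{-uD}Be^{-uD}\|_2^2\,du=\sum_{i,j}\frac{B_{ij}^2}{2(d_i+d_j)}.$$

For $B=B_k$ the summand is at most $(U_k)_{ij}^2/d_j+(V_k)_{ij}^2/d_i$. Consider the nonincreasing function $\varphi(u)=\mathbb E|e^{-uD}X|^4$. Integrating (4) with $A=e^{-uD}$ gives

$$\int_0^\infty\varphi(u)\,du\le\kappa\operatorname{tr}\big((D_1^2+D_2^2+\Gamma^2)D^{-1}\big)\le\kappa\operatorname{tr}D. \tag{5}$$

The last step holds because $0\le R\le D$ implies $R^{1/2}D^{-1}R^{1/2}\le I$, and hence $\operatorname{tr}(R^2D^{-1})\le\operatorname{tr}R$.

From now on $j$ and $k$ range over the nonnegative integers with $2^j,2^k\le\dim E$. For larger $k$ we have $w_{2^k-1}=0$. Put $\tau_k=2^{-k/2}\sum_{j\ge k}2^{j/2}d_{2^j}$. Then

$$\tau_k\ge d_{2^k},\qquad\tau_{k+1}\le\tau_k/\sqrt2,\qquad\sum_k2^k\tau_k\le C\sum_j2^jd_{2^j}\le C\operatorname{tr}D.$$

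If $P$ projects onto the first $2^k-1$ eigenvectors of $D$, then $|e^{-D/\tau_k}x|\ge e^{-1}|x-Px|$. Therefore $w_{2^k-1}^2\le e^4\varphi(1/\tau_k)$. The intervals $\big(1/(\sqrt2\tau_k),1/\tau_k\big)$ are disjoint, so (5) gives

$$\sum_k\frac{w_{2^k-1}^2}{\tau_k}\le C\int_0^\infty\varphi(u)\,du\le C\kappa\operatorname{tr}D.$$

By (2) and the Cauchy-Schwarz inequality, $W(X)\le C\sqrt\kappa\operatorname{tr}D$. Let $\epsilon\to0$ and apply (B). ■

For the converse we follow the route of Mas (2006), through flat concentration.

**Proposition 4** *If $\mathcal H_\rho$ holds and $W(X)<\infty$, then $\sup_n\mathbb E\|S_n\|_1\le C_\rho W(X)$ and $(S_n)$ is tight in $\mathcal C_1$.*

**Proof.** For each $k\ge0$, choose a projection of rank at most $2^k-1$ that attains $w_{2^k-1}$ within a factor 2. By (3) this is also possible when the width is zero. Let $Q_k$ project onto the sum of the ranges of those with index at most $k$, and let $R_k=I-Q_k$. The $Q_k$ increase, $Q_0=0$, $\operatorname{rank}Q_k\le2^{k+1}$, and

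$$v_k:=\sqrt{\mathbb E|R_kX|^4}\le2w_{2^k-1}.$$

For $S\in\mathcal C_1$ and $\Delta=Q_{k+1}-Q_k$,

$$R_kSR_k-R_{k+1}SR_{k+1}=\Delta SR_k+R_{k+1}S\Delta.$$

Each term on the right has rank at most $2^{k+2}$ and Hilbert-Schmidt norm at most $\|R_kSR_k\|_2$. So, for every $m$,

$$\|S\|_1\le4\sum_{k<m}2^{k/2}\|R_kSR_k\|_2+\|R_mSR_m\|_1. \tag{6}$$

Lemma 1 and the triangle inequality give respectively

$$\mathbb E\|R_kS_nR_k\|_2\le C_\rho v_k,\qquad\mathbb E\|R_mS_nR_m\|_1\le2\sqrt n\,v_m. \tag{7}$$

Letting $m\to\infty$ with $n$ fixed, and using (2), proves the first claim.

Now apply (6) to $S=S_n-Q_lS_nQ_l$. For $m\ge l$ the last term is the same as for $S_n$. With $y=R_kX$,

$$\mathbb E\|y\otimes y-Q_ly\otimes Q_ly\|_2^2=\mathbb E\big(|y|^4-|Q_ly|^4\big)\le2\,\mathbb E|y|^2|R_ly|^2\le2v_kv_{\max(k,l)}.$$

Since $R_k$ and $Q_l$ commute, Lemma 1 yields

$$\sup_n\mathbb E\|S_n-Q_lS_nQ_l\|_1\le C_\rho\sum_k2^{k/2}\sqrt{v_kv_{\max(k,l)}}.$$

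The right side tends to zero as $l\to\infty$, by dominated convergence. Thus $(S_n)$ is bounded in probability and flatly concentrated, hence tight (de Acosta (1970)). ■

**Theorem 5** *Under $\mathcal H_\rho$, the following are equivalent:*

*(i) the CLT holds;*

*(ii) some subsequence of $(\|S_n\|_1)$ is bounded in probability;*

*(iii) $W(X)<\infty$;*

*(iv) the CLT holds for independent copies of $X$.*

*Moreover,*

$$C_\rho^{-1}W(X)-\operatorname{tr}\Gamma\le\liminf_n\mathbb E\|S_n\|_1\le\sup_n\mathbb E\|S_n\|_1\le C_\rho W(X). \tag{8}$$

**Proof.** Assume (iii). Then $(S_n)$ is tight by Proposition 4. Every continuous linear form on $\mathcal C_1$ is $S\mapsto\operatorname{tr}(US)$ with $U$ bounded. Applying (A) to $\langle UX_t,X_t\rangle$ shows that $\operatorname{tr}(US_n)$ has a centered normal limit. This proves (i), which clearly implies (ii).

Now let $\Pi$ be a projection of finite rank. By (A) and the Cramér-Wold device, $\Pi S_n\Pi$ converges in law to a centered Gaussian matrix $G_\Pi$, and its second moments converge as well. Pass to the limit in Lemma 2, for operators $A=\Pi A\Pi$. We find that $\Pi X$ and $G_\Pi$ satisfy (4) with $\kappa=8L$. Proposition 3 gives

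$$W(\Pi X)\le C_\rho(\mathbb E\|G_\Pi\|_1+\operatorname{tr}\Gamma).$$

Let $\Pi$ increase to $I$. By Minkowski's inequality, $\sqrt{w_p(\Pi X)}$ and $\sqrt{w_p(X)}$ differ by at most $(\mathbb E|X-\Pi X|^4)^{1/4}$, which tends to zero. Fatou's lemma therefore yields

$$W(X)\le C_\rho\big(\sup_\Pi\mathbb E\|G_\Pi\|_1+\operatorname{tr}\Gamma\big). \tag{9}$$

Under (ii) there is $M$ with $\mathbb P(\|S_n\|_1\le M)\ge3/4$ for infinitely many $n$. As $\|\Pi S_n\Pi\|_1\le\|S_n\|_1$, the portmanteau theorem gives $\mathbb P(\|G_\Pi\|_1\le M)\ge3/4$ for every $\Pi$. Then (C) and (9) imply (iii).

Condition (iii) involves only the law of $X$, so it is also equivalent to (iv). Finally, (8) follows from Proposition 4, from (9), and from $\mathbb E\|G_\Pi\|_1\le\liminf_n\mathbb E\|S_n\|_1$. ■

**Remark 6** The implication (i) ⇒ (iv) has no analogue for general nuclear operators. Take $X_t$ i.i.d. and Gaussian with $W(X)=\infty$, which (3) allows, and put $T_t=X_t\otimes X_t-X_{t-1}\otimes X_{t-1}$. This sequence is 1-dependent and its normalized sums tend to zero. For independent copies of $T_0$, the finite dimensional limits are $\sqrt2\,G_\Pi$. By (9) and (C), the normalized sums of these copies are not bounded in probability.

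### 3.2 The case of a non-summable rate

**Theorem 7** *Let $r:\{1,2,\dots\}\to(0,1]$ be nonincreasing, with $\sum_kr(2^k)=\infty$. There is a strictly stationary centered sequence $(X_t)$ in $H$, with $|X_t|^2\le3/2$, such that:*

*(a) $\rho(n)\le r(n)$ for every $n\ge1$;*

*(b) the CLT holds, with a nonzero limit;*

*(c) $\sum_p\sqrt p\,\lambda_p=\infty$.*

Each observation will point along a basis vector drawn independently of the past. Its length is slightly reduced if that direction has been drawn too often, and slightly increased in the opposite case. The divergence of the series lets us spread a complete correction over many time scales. A small Gaussian noise then hides the correction from the mixing coefficients.

**Proof.** Let $J_t,\eta_t,\varepsilon_t$ ($t\in\mathbb Z$) be independent. The $\eta_t$ are standard Gaussian, the $\varepsilon_t$ are symmetric signs, and $\mathbb P(J_t=p)=q_p$ for $p\ge1$. The numbers $q_p>0$ are chosen in Step 2. Let $\mathcal F_t$ be generated by all these variables up to time $t$. Put $\psi(x)=\max(-\frac12,\min(\frac12,x))$.

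*Step 1: one direction.* Fix $p$ and $\delta=\delta_p\in(0,1]$, and write $q=q_p$. By Cauchy condensation, $\sum_hr(h)/h=\infty$. So there is a finitely supported sequence $c_h=c_h^p$, $h\ge1$, with

$$0\le c_h\le\frac{\delta^2q}8\,\frac{r(h)}h,\qquad\sum_hc_h=1. \tag{10}$$

Omitting the superscript $p$, define

$$b_t=\mathbf 1_{\{J_t=p\}},\qquad Y_t=\delta\eta_t-\sum_{h\ge1}c_h\frac{b_{t-h}-q}q,\qquad Z_t=b_t\big(1+\psi(Y_t)\big).$$

Then $Z_t\ge0$ and $q/2\le\mathbb EZ_t\le3q/2$. Let $\sigma_n^2=n^{-1}\operatorname{Var}(Z_1+\dots+Z_n)$. We claim that

$$\sup_n\sigma_n\le3\sqrt q,\qquad0<\lim_n\sigma_n<6\delta. \tag{11}$$

We use martingale projections and resampling, as in Wu (2005). Let $\mathcal P_t=\mathbb E(\cdot|\mathcal F_t)-\mathbb E(\cdot|\mathcal F_{t-1})$. Then $Z_t-\mathbb EZ_t$ is the finite sum $\sum_{h\ge0}\mathcal P_{t-h}Z_t$, and for fixed $h$ these terms are orthogonal in $t$. Also, $\sum_{t=1}^n(Z_t-\mathbb EZ_t)$ differs from the martingale $\sum_{t=1}^n\sum_h\mathcal P_tZ_{t+h}$ by a number of terms that is bounded in $n$. Consequently

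$$\sigma_n\le\sum_{h\ge0}\|\mathcal P_0Z_h\|_{L^2},\qquad\lim_n\sigma_n=\Big\|\sum_{h\ge0}\mathcal P_0Z_h\Big\|_{L^2}.$$

For $h\ge1$, the variable $b_h$ is independent of $(Y_h,\mathcal F_0)$, so $\mathcal P_0Z_h=q\,\mathcal P_0\psi(Y_h)$. Let $Y_h'$ be $Y_h$ with $b_0$ replaced by an independent copy $b_0'$. For every Lipschitz function $F$,

$$\mathcal P_0F(Y_h)=\mathbb E\big(F(Y_h)-F(Y_h')\,\big|\,\mathcal F_0\big),\qquad|Y_h-Y_h'|=\frac{c_h}q|b_0-b_0'|. \tag{12}$$

Thus $\|\mathcal P_0Z_h\|_{L^2}\le c_h\sqrt{2q}$. Together with $\|\mathcal P_0Z_0\|_{L^2}\le\frac32\sqrt q$, this proves the first half of (11).

For the second half, set $\chi(x)=x-\psi(x)$. By (10), $q\sum_{h\ge1}\mathcal P_0Y_h=-(b_0-q)$, which cancels $\mathcal P_0b_0$ exactly. What remains is

$$\sum_{h\ge0}\mathcal P_0Z_h=\mathcal P_0\big(b_0\psi(Y_0)\big)-q\sum_{h\ge1}\mathcal P_0\chi(Y_h). \tag{13}$$

The function $\chi$ is 1-Lipschitz and vanishes on $[-\frac12,\frac12]$, so $|\chi(x)-\chi(y)|\le2(|x|+|y|)|x-y|$. By (12), $q\|\mathcal P_0\chi(Y_h)\|_{L^2}\le4c_h\|Y_0\|_{L^2}$. The norm of (13) is therefore at most $5\|Y_0\|_{L^2}$. This is less than $6\delta$, since

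$$\mathbb EY_0^2\le\delta^2+q^{-1}\max_hc_h\le\tfrac98\delta^2.$$

Finally, $\eta_0$ enters (13) only through $b_0\psi(Y_0)$, which is a nonconstant function of $\eta_0$ when $b_0=1$. The limit is thus positive, and (11) is proved.

*Step 2: the sequence.* Put $\omega_j=1/(j(j+1))$ and $\beta_j=1/\log(j+2)$ for $j\ge1$. We split the positive integers into consecutive blocks $\Lambda_j$, and choose integers $1=n_0<n_1<\dots$, by induction. Given $n_{j-1}$, the block $\Lambda_j$ has $N_j=4^jn_{j-1}$ elements. For $p\in\Lambda_j$ we set

$$q_p=\frac{\omega_j}{N_j},\qquad a_p=\frac{\beta_j}{\sqrt{\omega_jN_j}}\le1,\qquad\delta_p=\frac{2^{-j}}{6N_j},$$

and choose $c^p$ as in (10). These parameters determine the law of $(Z_t^p)_t$. By (11) we can then choose $n_j>n_{j-1}$ so that $\sigma_n^p\le6\delta_p$ for all $n\ge n_j$ and $p\in\Lambda_j$. Note that $\sum_pq_p=\sum_j\omega_j=1$.

Let $(f_p)$ be an orthonormal basis of $H$, and define

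$$X_t=\varepsilon_t\sum_p\sqrt{a_pZ_t^p}\;f_p.$$

Only the term $p=J_t$ is nonzero. The sequence is stationary and centered, $|X_t|^2\le3/2$, and $X_t\otimes X_t$ is diagonal with entries $a_pZ_t^p$.

The block $\Lambda_j$ supplies $N_j$ eigenvalues of $\Gamma$, each at least $\frac12\beta_j\sqrt{\omega_j}\,N_j^{-3/2}$. They occupy distinct ranks in the decreasing arrangement, and the square roots of these ranks add up to at least $\frac23N_j^{3/2}$. Hence

$$\sum_p\sqrt p\,\lambda_p\ge\frac13\sum_j\beta_j\sqrt{\omega_j}=\infty,$$

which is (c).

*Step 3: the CLT.* Let $\Sigma_j(n)=\sum_{p\in\Lambda_j}\mathbb E|\langle S_nf_p,f_p\rangle|$. We have three bounds.

- For $n\le n_{j-1}$, the triangle inequality gives $\Sigma_j(n)\le3\sqrt n\sum_{p\in\Lambda_j}a_pq_p\le3\sqrt{n/N_j}\le3\cdot2^{-j}$.
- For $n\ge n_j$, the choice of $n_j$ gives $\Sigma_j(n)\le2^{-j}$.
- For every $n$, (11) gives $\Sigma_j(n)\le3\sum_{p\in\Lambda_j}a_p\sqrt{q_p}=3\beta_j$.

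For a given $n$, at most one $j$ escapes the first two bounds. Therefore

$$\sup_n\sum_{j\ge l}\Sigma_j(n)\le6\cdot2^{-l}+3\beta_l\longrightarrow0\qquad(l\to\infty).$$

As $S_n$ is diagonal, it is bounded in probability and flatly concentrated in $\mathcal C_1$, hence tight. Any finite set of the sequences $(Z_t^p)_t$ is jointly $m$-dependent for some $m$. By (A), finitely many entries of $S_n$ have a joint centered Gaussian limit. This identifies the limit of $S_n$ as a centered Gaussian diagonal operator. By (11) all its diagonal entries have positive variance, and (b) follows.

*Step 4: the mixing rate.* Fix $1\le n\le T$. Let $f\in L^2(\mathcal F_0)$ be centered, and let $g$ be a square integrable function of $X_n,\dots,X_T$. By density it suffices to prove $|\mathbb Efg|\le r(n)\|f\|_{L^2}\|g\|_{L^2}$.

We condition on $\mathcal G=\sigma(J_t,\varepsilon_t:t\ge1)$. This leaves the joint law of the past and of $\eta=(\eta_t)_{n\le t\le T}$ unchanged. Let $\Lambda=\{J_n,\dots,J_T\}$, and let $m$ bound the supports of the $c^p$ with $p\in\Lambda$. Set $\mathbf b_s=(\mathbf 1_{\{J_s=p\}})_{p\in\Lambda}$ and $\mathbf b=(\mathbf b_s)_{-m\le s\le0}$. Conditionally, $X_t$ is a function of $Y_t^{J_t}/\delta_{J_t}$. So $g$ is a function of the vector $M\mathbf b-\eta$, where

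$$M_{t,(s,p)}=\mathbf 1_{\{J_t=p\}}\frac{c_{t-s}^p}{\delta_pq_p}.$$

Grouping rows and columns according to $p$ makes $M$ block diagonal. By (10), the entries of each block lie between $0$ and $r(n)/(8(t-s))$. Hilbert's inequality says that the matrix $(1/(t-s))_{t\ge1,s\le0}$ has operator norm at most $\pi$. The operator norm of $M$ is thus at most $\theta:=\pi r(n)/8$.

Let $\zeta,\zeta'$ be standard Gaussian vectors, independent of each other and of everything else. Jointly with the past, $M\mathbf b-\eta$ has the same law as

$$\theta^{-1}M(\theta\mathbf b+\zeta)+(I-\theta^{-2}MM^*)^{1/2}\zeta'.$$

In this representation the past, $\mathbf b$, $\theta\mathbf b+\zeta$ and the displayed vector form a Markov chain. Taking conditional expectations shows that the maximal correlation of its two ends is at most that of $\mathbf b$ and $\theta\mathbf b+\zeta$. By (D), the latter equals the maximal correlation $\gamma$ of the single pair $\mathbf b_0$ and $\theta\mathbf b_0+\zeta_0$.

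Let $u=u(\theta\mathbf b_0+\zeta_0)$ be square integrable, with conditional mean $\mu(x)$ and conditional variance $v(x)$ given $\mathbf b_0=x$. The likelihood ratio of $N(\theta x,I)$ to $N(\theta y,I)$ has variance $e^{\theta^2|x-y|^2}-1$ under the latter law. Two possible values of $\mathbf b_0$ satisfy $|x-y|^2\le2$, so the Cauchy-Schwarz inequality gives

$$(\mu(x)-\mu(y))^2\le(e^{2\theta^2}-1)\,v(y).$$

Average over $x$ and $y$, drawn independently from the law of $\mathbf b_0$. We get $2\operatorname{Var}\mu(\mathbf b_0)\le(e^{2\theta^2}-1)\operatorname{Var}u$. As $2\theta^2<1$,

$$\gamma^2\le\tfrac12(e^{2\theta^2}-1)\le2\theta^2\le r(n)^2.$$

We have shown that $|\mathbb E(fg|\mathcal G)|\le r(n)\|f\|_{L^2}\,\mathbb E(g^2|\mathcal G)^{1/2}$. Taking expectations proves (a). ■

**Remark 8** The gain in (c) cannot be turned into a better power of $p$. Since $\Gamma_n$ has rank at most $n$, we always have $\|\Gamma_n-\Gamma\|_1\ge\sum_{p>n}\lambda_p\ge n\lambda_{2n}$. The CLT thus forces $\lambda_p=O(p^{-3/2})$, whatever the dependence.

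## 4 Application to random functions

### 4.1 Conditions on the eigenvalues

**Proposition 9** *Assume $\mathcal H_\rho$. If the CLT holds, then*

$$\sum_p\sqrt p\,\lambda_p<\infty. \tag{14}$$

*Conversely, (14) implies the CLT when $\mathbb E\langle X,e_p\rangle^4\le K\lambda_p^2$ for all $p$, and in particular when $X$ is centered Gaussian.*

**Proof.** We have $\sqrt i\le\sum_{p\le i}p^{-1/2}\le2\sqrt i$. So (3) gives $W(X)\ge\sum_i\sqrt i\,\lambda_i$. Under the kurtosis bound, Minkowski's inequality gives

$$w_p(X)\le\Big\|\sum_{i>p}\langle X,e_i\rangle^2\Big\|_{L^2}\le\sqrt K\sum_{i>p}\lambda_i, \tag{15}$$

whence $W(X)\le2\sqrt K\sum_i\sqrt i\,\lambda_i$. Apply Theorem 5. ■

The first half of (1) may therefore be replaced by (14), and under $\mathcal H_\rho$ no assumption on the law allows a further improvement. For $\lambda_p\asymp p^{-\alpha}$ the threshold moves from $\alpha>2$ to $\alpha>3/2$. This covers Brownian motion in $L^2[0,1]$, which (1) excludes.

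**Remark 10** Without the kurtosis bound, the spectrum does not determine whether the CLT holds. Let the data be independent, with $X=\pm\sqrt{\lambda_p/q_p}\,e_p$ with probability $q_p/2$ each. The diagonal of a Gaussian limit in $\mathcal C_1$ must be summable in mean. So the CLT requires $\sum_p\lambda_p\sqrt{(1-q_p)/q_p}<\infty$.

If $q_p$ is proportional to $\lambda_p$, then $|X|$ is constant and the CLT requires $\sum_p\sqrt{\lambda_p}<\infty$. If all $\lambda_p$ are positive and $\sum_p\sqrt{\lambda_p}<\infty$, take instead $q_p$ proportional to $p^2\lambda_p^2$. Then $\mathbb E|X|^4<\infty$ and the CLT fails, however fast the eigenvalues decay.

### 4.2 Finite samples

For independent data, the lower bound holds at each $n$ and needs only a second moment.

**Proposition 11** *Let the $X_t$ be i.i.d. with $\mathbb E|X|^2<\infty$, and put $\Phi_n=\sum_p\lambda_p\min(1,\sqrt{p/n})$. For every $n\ge1$,*

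$$\mathbb E\|\Gamma_n-\Gamma\|_1\ge C^{-1}\Phi_n-\frac{\operatorname{tr}\Gamma}{\sqrt n}.$$

*If $\mathbb E\langle X,e_p\rangle^4\le K\lambda_p^2$ for all $p$, then $\mathbb E\|\Gamma_n-\Gamma\|_1\le C\sqrt K\,\Phi_n$.*

**Proof.** Fix the sample and let $\hat X$ follow its empirical distribution. With independent symmetric signs $\xi_t$, let $G=n^{-1/2}\sum_{t=1}^n\xi_tX_t\otimes X_t$. Then $\mathbb E_\xi\|AGA\|_2^2=n^{-1}\sum_t|AX_t|^4$, so $\hat X$ and $G$ satisfy (4) with $\kappa=1$ on the span of the sample. Proposition 3 gives

$$W(\hat X)\le C(\mathbb E_\xi\|G\|_1+\operatorname{tr}\Gamma_n).$$

By the variational formula in (3), $w_{p-1}(\hat X)\ge\sum_{i\ge p}\lambda_i-\|\Gamma_n-\Gamma\|_1$. Divide by $\sqrt p$ and sum over $p\le n$ to obtain

$$W(\hat X)\ge\sqrt n\,\Phi_n-2\|S_n\|_1.$$

Symmetrization gives $\mathbb E\|G\|_1\le2\,\mathbb E\|S_n\|_1+\operatorname{tr}\Gamma$. Combining the three inequalities yields $\sqrt n\,\Phi_n\le C(\mathbb E\|S_n\|_1+\operatorname{tr}\Gamma)$, which is the lower bound.

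For the upper bound, use (6) and (7) with $Q_k$ the projection onto $e_1,\dots,e_{2^k-1}$, and with $m$ the least integer such that $2^m>n$. As in (15), $v_k\le\sqrt K\sum_{i\ge2^k}\lambda_i$. Exchanging the order of summation gives $\mathbb E\|S_n\|_1\le C\sqrt K\sum_i\lambda_i\sqrt{\min(i,n)}$. ■

## References

[1] de Acosta, A. (1970): Existence and convergence of probability measures in Banach spaces, *Trans. Amer. Math. Soc.* **152**, 273-298.

[2] Bradley, R.C. (1987): The central limit question under ρ-mixing, *Rocky Mountain J. Math.* **17**, 95-114.

[3] Bradley, R.C. (2005): Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surveys* **2**, 107-144.

[4] Csáki, P., Fischer, J. (1963): On the general notion of maximal correlation, *Magyar Tud. Akad. Mat. Kutató Int. Közl.* **8**, 27-51.

[5] Cuny, C. (2017): Invariance principles under the Maxwell-Woodroofe condition in Banach spaces, *Ann. Probab.* **45**; arXiv:1403.0772.

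[6] Dette, H., Dierickx, G., Kutta, T. (2022): Quantifying deviations from separability in space-time functional processes, *Bernoulli* **28**; arXiv:2003.12126.

[7] Ibragimov, I.A. (1975): A note on the central limit theorem for dependent random variables, *Theory Probab. Appl.* **20**, 135-141.

[8] Ledoux, M., Talagrand, M. (1991): *Probability in Banach Spaces* (Springer).

[9] Lust-Piquard, F., Pisier, G. (1991): Non commutative Khintchine and Paley inequalities, *Ark. Mat.* **29**, 241-260.

[10] Mas, A. (2006): A sufficient condition for the CLT in the space of nuclear operators - Application to covariance of random functions, *Statist. Probab. Lett.* **76**, 1503-1509; hal-01820960.

[11] Pisier, G. (2009): Remarks on the non-commutative Khintchine inequalities for $0<p<2$, *J. Funct. Anal.* **256**, 4128-4161.

[12] Tomczak-Jaegermann, N. (1974): The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$, *Studia Math.* **50**, 163-182.

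[13] Wu, W.B. (2005): Nonlinear system theory: another look at dependence, *Proc. Natl. Acad. Sci. USA* **102**, 14150-14154.
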